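\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{REPAIR}}

\title{How Accurate Must the Transition Model Be in\\
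Reward-Agnostic Preference-Based Reinforcement Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward-agnostic preference-based reinforcement learning (PbRL) chooses exploratory policies from an estimated transition model, runs them in the environment, and only then asks a human to compare the trajectories. The guarantee of Zhan, Uehara, Sun and Lee for this scheme multiplies the error of the model by $\sqrt D$, where $D$ is the dimension of the trajectory features. We show that this factor is the price of running all the policies in one batch. With $k$ batches and polynomially many trajectories, the optimal factor is $\Theta(D^{1/(k+1)})$ for every fixed $k$. To make it constant, $\Theta(\log D)$ batches are necessary and sufficient. The lower bound holds even if the learner sees exact returns after every batch. The upper bounds hold for arbitrary dynamics and policy classes, remain reward-agnostic, and consult the human once.
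\end{abstract}

\section{Introduction}

In PbRL, an agent learns its reward from human comparisons of trajectories. To keep the human out of the training loop, \citet{zhan} proposed the algorithm \texttt{REGIME}. It obtains a transition model from a reward-free oracle and solves an experimental design problem in that model. It then executes the chosen policies in the environment and has all the trajectory pairs labeled at once. For linear rewards, the number of labels does not depend on the complexity of the dynamics.

The dynamics are paid for through the accuracy of the oracle. For horizon $H$, feature dimension $d$ and $N$ pairs, Theorem~1 of \citet{zhan} returns an $\eps$-optimal policy provided the per-step error of the model satisfies
\begin{equation}\label{eq:source}
\eps'\le\frac{\eps}{6BR\sqrt{H^5d\log N}}
=\frac{\eps}{6\cdot BRH\cdot H\cdot\sqrt{D\log N}},\qquad D:=Hd.
\end{equation}
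Here $BRH$ bounds the maximal return $\rmax$, and the next factor $H$ accumulates the error along a trajectory. These two factors are expected, since planning in the model loses order $\rmax H\eps'$ even when the reward is known. The factor $\sqrt D$ comes from learning the reward. It is expensive: an oracle whose cost scales as $1/\eps'^2$ needs $D$ times more data because of it.

We call the factor that multiplies $\rmax H\eps'$ in a suboptimality bound the \emph{amplification}. We find that it is governed by the number $k$ of \emph{deployments}, that is, batches in which unlabeled trajectories are collected. \texttt{REGIME} uses one. Our contributions are the following.

\begin{itemize}
\item We prove that every learner with $k$ deployments has amplification $\Omega((D/\log N)^{1/(k+1)})$. The logarithm disappears for fixed $k$ and polynomial $N$ (Theorem~\ref{thm:lower}). So with one deployment, no other design or estimator improves on $\rmax H\sqrt{Hd}\,\eps'$ at a polynomial budget.
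\item We give a reward-agnostic algorithm with amplification $O(kD^{1/(k+1)})$ (Theorem~\ref{thm:upper}). Thus a second deployment already replaces $D^{1/2}$ by $D^{1/3}$. The algorithm uses one round of labels, and their number stays quadratic in $d$. A variant also matches the dependence on $\log N$, up to logarithmic factors in $D$ (Proposition~\ref{prop:budget}).
\item We show that $O(\log D)$ deployments give constant amplification (Theorem~\ref{thm:const}). By the lower bound, this number of deployments is optimal.
\end{itemize}

\subsection{Related Works}

The closest work is \citet{zhan}, whose setting and oracle we adopt. Later designs for preference queries include \citet{mukherjee,scheid,schlag,zhao}. They aim to reduce the number of labels. \citet{zolnouri} study how inexact dynamics perturb the features used for reward learning under partial observability. \citet{pace} have the human label simulated trajectories, a protocol we compare with in Remark~\ref{rem:scope}. We know of no earlier lower bound on the amplification, or of a trade-off between it and the number of deployments.

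\citet{wagenmaker} transfer exploratory policies from a simulator to a low-rank MDP with known reward, under a reachability condition. \citet{huang} study deployment complexity in linear MDPs without a model. A factor $\sqrt d$ also appears for misspecified linear rewards \citep{du,lattimore}, where it persists for fully adaptive learners. Here the reward is exactly linear, and adaptivity removes the factor.

Several ideas come from outside RL. Our hard instance uses sets with small intersections \citep{kautz}. For $k=1$ it is related to the square-root barrier for sketching valuations \citep{badanidiyuru}. The shape $kD^{1/(k+1)}$ also occurs in the $k$-round auction protocols of \citet{dobzinski}. Our designs combine the optimality condition of \citet{kiefer} with the scatter estimators of \citet{maronna} and \citet{tyler}. Proposition~\ref{prop:budget} uses the tensor-power method of \citet{barvinok}.

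\section{Preliminaries}

\subsection{MDPs with Linear Rewards}

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H\ge2$, initial law $P_0^*$ and transitions $P_1^*,\dots,P_{H-1}^*$. We take $\mathcal S$ and $\mathcal A$ countable. Their sizes never enter our upper bounds. A trajectory is any sequence $\tau=(s_h,a_h)_{h=1}^H$.

\begin{assumption}[Linear rewards]\label{ass:lin}
The rewards are $r_h^*(s,a)=\phi_h(s,a)^\top\theta_h^*\in[0,1]$ for known features $\phi_h(s,a)\in\R^d$, with $\|\phi_h(s,a)\|\le R$ and $\|\theta_h^*\|\le B$. Every trajectory has return at most $\rmax$.
\end{assumption}

One may always take $\rmax\le\min\{H,BRH\}$. After stacking the steps, the return is $\ip{\theta^*}{\phi(\tau)}$ with $\theta^*,\phi(\tau)\in\R^D$. Let $\Theta$ be the convex set of all $\theta$ with $\|\theta_h\|\le B$ for every $h$ and $\ip\theta{\phi(\tau)}\in[0,\rmax]$ for every $\tau$. For a policy class $\Pi$, let $V^\pi$ be the true expected return and let $\Gap(\pi)=\max_{\pi'\in\Pi}V^{\pi'}-V^\pi$. As in \citet{zhan}, we assume that optimal policies in $\Pi$ exist.

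\paragraph{Notation.} We write $\|x\|_A^2=x^\top Ax$ and use $\preceq$ for the positive semidefinite order. The relation $\lesssim$ hides a universal constant. Logarithms are natural.

\subsection{Preference-Based Reinforcement Learning with $k$ Deployments}

\begin{definition}[Accurate model, \citealp{zhan}]\label{def:model}
A model $\hP$ is $\eps'$-accurate if $\|\hP_0-P_0^*\|_1\le\eps'$ and
$\E_{\pi,P^*}\|\hP_h(\cdot|s_h,a_h)-P_h^*(\cdot|s_h,a_h)\|_1\le\eps'$
for all $\pi\in\Pi$ and $1\le h<H$.
\end{definition}

A \emph{$(k,N)$-learner} receives the features, $\eps'$ and an $\eps'$-accurate model. In each of at most $k$ deployments, it chooses a list of policy pairs based on what it has seen, executes them independently in the true MDP, and observes the trajectories. It executes at most $N$ pairs in total. It may ask the human to compare collected trajectories, and finally outputs a policy $\hpi$.

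\begin{assumption}[Bradley--Terry--Luce labels]\label{ass:btl}
Given the pairs, the labels are independent. The label $o$ of $(\tau^0,\tau^1)$ is $1$ with probability $\sigma(\ip{\theta^*}{\phi(\tau^1)-\phi(\tau^0)})$ and $0$ otherwise, where $\sigma$ is the sigmoid.
\end{assumption}

We put $\kappa=\sup_{|z|\le\rmax}1/\sigma'(z)$. Note that $\kappa\ge\rmax$.

\section{Lower Bound on the Amplification}\label{sec:lower}

\subsection{Construction}

The reward is unknown only on a small hidden set of states. The model may predict that many actions enter this set occasionally. In the true MDP only one action enters it, and does so far more often. That action is described by $k$ keys, and each deployment reveals at most one more key.

Let $L$ be the largest power of two with $L\le H/2$, so $L>H/4$. Take words $c^1,\dots,c^{4N}\in[q]^J$ such that any two with different indices agree in at most $\beta J$ positions. We require
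\begin{equation}\label{eq:dim}
1+J\lceil q^k/L\rceil\le d,
\end{equation}
and set $p=\min\{1,L\eps'/(2\beta)\}$. The class $\Pi$ consists of all Markov policies.

\paragraph{The model.} The states are $\mathrm{wait}_1,\dots,\mathrm{wait}_L$, a sink $\bot$, and the \emph{items} $[J]\times[q]^k$. The actions are $\mathrm{idle}$ and all $a=(a_1,\dots,a_k)\in[4N]^k$. Write
\[
y(a,i)=(i,c^{a_1}(i),\dots,c^{a_k}(i)).
\]
The initial state is a uniformly random waiting state. Every transition is a self-loop, except the one from $\mathrm{wait}_h$ at step $h$, which we call the \emph{decision}. There $\mathrm{idle}$ leads to $\bot$. An action $a$ leads to $\bot$ with probability $1-p$, and otherwise to $y(a,i)$ for a uniform $i\in[J]$.

\paragraph{The true dynamics.} They are indexed by a hidden action $f\in[4N]^k$. For $a\ne f$, let $j$ be the first index with $a_j\neq f_j$. The move of $a$ to $y(a,i)$ is redirected to $\bot$ whenever $c^{a_j}(i)=c^{f_j}(i)$. Nothing else changes. Consequently, only $f$ can enter the set $T_f=\{y(f,i):i\in[J]\}$.

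\paragraph{The reward.} For each $i$, divide the $q^k$ items with first coordinate $i$ into $\lceil q^k/L\rceil$ blocks of size at most $L$. An item $y$ is determined by its block $\mathrm{bl}(y)$ and its position $\mathrm{pos}(y)\in[L]$ in the block. Let $\mathsf H\in\{\pm1\}^{L\times L}$ be a Hadamard matrix and let $\omega\in\{\pm1\}$ be a hidden sign. For $h\in[L]$, set
\[
\phi_{L+h}(y,\cdot)=\big(1,\ \mathsf H_{h,\mathrm{pos}(y)}\mathbf e_{\mathrm{bl}(y)}\big),\qquad
\theta^*_{L+h}=\frac{\rmax}{2H}\Big(1,\ \omega\sum_{y\in T_f}\mathsf H_{h,\mathrm{pos}(y)}\mathbf e_{\mathrm{bl}(y)}\Big),
\]
where the $\mathbf e_b$ are coordinate vectors. At these steps the other states have feature $(1,0)$. At all other steps the features and parameters are zero. By \eqref{eq:dim}, these vectors fit in $\R^d$. The Hadamard matrix is what lets dimension $d$ accommodate order $Hd$ items.

\subsection{Analysis}

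\begin{theorem}\label{thm:lower}
Let $k,N\ge1$, $H\ge2$, $d\ge H\log(4N)$, $0<\rmax\le H$ and $\eps'>0$. Let
\[
m=\Big(\frac{D}{\log(4N)}\Big)^{1/(k+1)},\qquad\text{or}\qquad
m=\frac{D^{1/(k+1)}}{\alpha k}\ \text{ for an integer $\alpha$ with }4N\le D^\alpha .
\]
There are features and a model $\hP$ with the following property. For every $(k,N)$-learner, there is an MDP satisfying Assumption~\ref{ass:lin}, for which $\hP$ is $\eps'$-accurate, such that with probability at least $1/4$,
\[
\Gap(\hpi)\ge\frac{\rmax}{16}\min\Big\{1,\frac{mH\eps'}{640}\Big\}.
\]
This holds even if the learner observes the exact return of each trajectory it collects, and is told $P^*$ after the last deployment.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Exact returns allow the learner to simulate any number of labels between deployments. So the obstruction is unrelated to label noise or to $\kappa$, and keeping a human in the loop does not remove it. Since $P^*$ is revealed at the end, running online RL on the learned reward does not remove it either.

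\begin{remark}\label{rem:scope}
Theorem~\ref{thm:lower} shares two features with Theorem~1 of \citet{zhan}. The oracle is a black box that returns only a model, and feedback is given on executed trajectories. If the human can also grade imagined trajectories, as in \citet{pace}, then one can learn entirely inside the model and the amplification is constant. Theorem~\ref{thm:lower} therefore separates the two protocols.
\end{remark}

\section{Algorithm: \alg}\label{sec:upper}

An \emph{experiment} is a pair $e=(\pi^0,\pi^1)\in\Pi^2$. Its \emph{outcome} is $x=\phi(\tau^1)-\phi(\tau^0)$. We write $\E_e$ and $\hE_e$ for expectations over $x$ in the true MDP and in the model. For a distribution $\mu$ on experiments, $\E_\mu$ and $\hE_\mu$ also average over $e\sim\mu$.

The set $\X$ of all differences $\phi(\tau)-\phi(\tau')$ is symmetric and bounded. By John's theorem, we may change coordinates so that its closed convex hull lies in the unit ball and contains the ball of radius $D^{-1/2}$ in its span. From now on we use these coordinates, and represent each parameter by a vector in that span.

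Each deployment runs $n$ experiments. With total budget $N$ and confidence parameter $\delta\in(0,1)$, put
\[
\iota=\log(3N/\delta),\qquad \eta=H\eps',\qquad \bar\eta=\eta+3\sqrt{D\iota/n}.
\]
For a positive definite matrix $\Sigma$, define
\[
u_\Sigma(x)=\|x\|^2_{\Sigma^{-1}},\qquad
Q_\Sigma(x)=\frac{xx^\top}{1+u_\Sigma(x)},\qquad
\ell_\Sigma(x)=\Tr(\Sigma^{-1}Q_\Sigma(x))=\frac{u_\Sigma(x)}{1+u_\Sigma(x)}.
\]
The number $\ell_\Sigma(x)\in[0,1)$ is a soft indicator that $\Sigma$ does not cover $x$.

\subsection{Algorithm}

Every design in Algorithm~\ref{alg:main} (\alg, for re-designing pairs) comes from the following lemma.

\begin{lemma}[Design]\label{lem:design}
Let $S\succ0$ and $W,\gamma>0$. Let either $C_e(\Sigma)=\hE_eQ_\Sigma(x)$ for all $e$, or $C_e(\Sigma)=b_eb_e^\top$ for fixed vectors with $\|b_e\|\le1$. There are a matrix $\Sigma$ and a finitely supported distribution $\mu$ on experiments such that
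\[
\Sigma=S+W\sum_e\mu(e)C_e(\Sigma),\qquad
\sup_e\Tr(\Sigma^{-1}C_e(\Sigma))\le\frac{\Tr(\Sigma^{-1}(\Sigma-S))}{W}+\gamma .
\]
We denote such a pair $(\Sigma,\mu)$ by $\mathrm{Design}(S,W,\gamma,C)$.
\end{lemma}

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: model $\hP$, accuracy $\eps'$, deployments $k$, batch size $n$, confidence $\delta$.
\State Set $m=D^{1/(k+1)}$, $\gamma=m\bar\eta$, $W_j=D/(m^{j-1}\gamma)$, $S_0=(W_1/n)I$, $\Sigma_0=I/\gamma$.
\For{$j=1,\dots,k-1$}\label{line:loop}
\State $(\Sigma_j,\mu_j)\gets\mathrm{Design}(S_{j-1},W_j,\gamma,C)$ with $C_e(\Sigma)=\hE_eQ_\Sigma(x)$.
\State Run $n$ independent draws from $\mu_j$ in the \textbf{environment}, with outcomes $x_{j,1},\dots,x_{j,n}$.
\State $S_j\gets S_{j-1}+\frac{W_j}{n}\sum_{i=1}^nQ_{\Sigma_j}(x_{j,i})$.
\EndFor\label{line:endloop}
\State Let $b_e=\hE_e[x/(1+u_{\Sigma_{k-1}}(x))]$ for every $e$.\label{line:b}
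\State $(\Sigma_k,\mu_k)\gets\mathrm{Design}(S_{k-1},W_k,\gamma,C)$ with $C_e=b_eb_e^\top$.
\State Run $n$ independent draws from $\mu_k$ in the \textbf{environment}.\label{line:last}
\State Obtain from the \textbf{human} one label $o$ for each collected outcome $x$.\label{line:label}
\State $\hth\gets\arg\max_{\theta\in\Theta}\sum_{(x,o)}\log\sigma((2o-1)\ip\theta x)$.
\State Return a policy $\hpi\in\Pi$ that is optimal for $\hth$ in the model $\hP$.\label{line:out}
\end{algorithmic}
\end{algorithm}

\paragraph{Step 1: Shrinking the uncovered dimension (Lines \ref{line:loop}--\ref{line:endloop}).} The matrix $\Sigma_j$ is the coverage that the model promises, and $S_j$ is the coverage obtained. The model can be wrong about an $\eta$ fraction of the outcomes of an experiment. The weights $W_j$ are chosen so that the design pursues only uncovered mass of order $m\eta$ or more. The denominator in $Q_\Sigma$ prevents a few outcomes from carrying most of the promised coverage. As a result, each deployment divides the effective dimension of the shortfall by $m$.

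\paragraph{Step 2: A design on mean features (Lines \ref{line:b}--\ref{line:last}).} The shortfall now has effective dimension $D/m^{k-1}=m^2$. A design on mean features, of the kind used by \texttt{REGIME}, pays the square root of this dimension.

\paragraph{Step 3: Labeling, estimation and planning (Lines \ref{line:label}--\ref{line:out}).} This step is the same as in \texttt{REGIME}. The earlier steps use no information about the reward.

\subsection{Analysis}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:lin} and~\ref{ass:btl} hold and $\hP$ is $\eps'$-accurate. For any $\Pi$, Algorithm~\ref{alg:main} uses $N=kn$ pairs, and with probability at least $1-\delta$,
\[
\Gap(\hpi)\lesssim k\,D^{1/(k+1)}\,\rmax H\eps'+\kappa D\sqrt{\frac{k^3\iota}{N}} .
\]
\end{theorem}

The proofs for this section are in Appendix~\ref{app:upper}. For a small universal constant $c$, the output is $\eps$-optimal with
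\[
\eps'\le\frac{c\,\eps}{k\,\rmax H\,(Hd)^{1/(k+1)}}
\qquad\text{and}\qquad
N=\widetilde O\Big(\frac{k^3\kappa^2H^2d^2}{\eps^2}\Big).
\]
The number of labels has the same dependence on $\kappa$, $d$ and $\eps$ as in \citet{zhan}, while the condition on $\eps'$ improves on \eqref{eq:source}.

To compare with Theorem~\ref{thm:lower}, fix $k$ and $\alpha$, and let $\eps<\rmax/16$ and $\delta<1/4$. Take any budget $N\le D^\alpha/4$ that is at least the one above, and suppose $d\ge H\log(4N)$. Then the largest model error that a $(k,N)$-learner can tolerate is
\[
\Theta\Big(\frac{\eps}{\rmax H\,(Hd)^{1/(k+1)}}\Big).
\]
Larger budgets help, but only at the slow rate that Theorem~\ref{thm:lower} allows.

\begin{proposition}\label{prop:budget}
In the setting of Theorem~\ref{thm:upper}, let $1\le t\le D$ be an integer and let $N=(k+D^{2t})n$. There is a reward-agnostic $(k,N)$-learner such that, with probability at least $1-\delta$,
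\[
\Gap(\hpi)\lesssim k\,(D/t)^{1/(k+1)}\,\rmax H\eps'+k\kappa\sqrt{D^3\iota/n}.
\]
\end{proposition}

\section{\alg{} with Logarithmically Many Deployments}\label{sec:const}

The factor $kD^{1/(k+1)}$ never falls below order $\log D$, because each pass of Step~1 gives up some mass. We remove this loss with a second phase that keeps one mass threshold throughout.

\subsection{Algorithm}

\paragraph{Step 1: Fine coverage of most outcomes.} Run the loop of Algorithm~\ref{alg:main} with $m=2$ for $k_0=\lceil\log_2(2D)\rceil$ deployments.

\paragraph{Step 2: Coarse coverage of nearly all outcomes.} Let $\rho=8\bar\eta$, $\xi=1/(8D)$ and $A_0=D^{-3}I$. Given $A_j$, let $T_j=\{x\in\X:u_{A_j}(x)>1\}$. Let $\QC_j$ be the set of pairs $(e,w)$ in which $w:\X\to[0,1]$ vanishes outside $T_j$ and $\hE_ew(x)=\rho$. Stop if $\QC_j$ is empty. Otherwise, let $G\succ0$ minimize
\[
F_j(G)=\sup_{(e,w)\in\QC_j}\frac1\rho\hE_e\big[w(x)\log u_G(x)\big]-\xi\log\det G+\Tr(A_j^{-1}G).
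\]
Put $K=G^{1/2}A_j^{-1}G^{1/2}$ and $z(x)=G^{-1/2}x/\|G^{-1/2}x\|$. Terms with $w(x)=0$ are read as zero. Choose a finitely supported distribution $\nu$ on $\QC_j$ with
\begin{equation}\label{eq:nu}
K\preceq\frac1\rho\,\E_{(e,w)\sim\nu}\hE_e\big[w(x)z(x)z(x)^\top\big]+2\xi I .
\end{equation}
Lemma~\ref{lem:potential} shows that $G$ and $\nu$ exist. Draw $(e_i,w_i)\sim\nu$ independently for $i\in[n]$, run the $e_i$ in one deployment, and use their outcomes to set
\[
A_{j+1}=A_j+\frac{72D^2}{\rho n}\sum_{i=1}^nw_i(x_i)x_ix_i^\top .
\]
Repeat at most $C\log D$ times, for a large universal constant $C$.

\paragraph{Step 3: Labeling, estimation and planning.} Run Lines \ref{line:label}--\ref{line:out} on all the data.

\subsection{Analysis}

\begin{theorem}\label{thm:const}
In the setting of Theorem~\ref{thm:upper}, this algorithm is a reward-agnostic $(k,N)$-learner with $k=O(\log D)$ and $N=kn$. With probability at least $1-\delta$,
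\[
\Gap(\hpi)\lesssim\rmax H\eps'+\kappa D\sqrt{\frac{k^3\iota}{N}}+\frac{\kappa^2k^3D^3\iota}{\rmax N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:const}. Up to a constant, the first term is the cost of planning in the model with a known reward. Conversely, Theorem~\ref{thm:lower} shows that constant amplification at a polynomial budget requires $k=\Omega(\log D)$.

Any reward-free oracle can now be called with accuracy of order $\eps/(\rmax H)$. For example, the oracle's cost $|\mathcal S|^2|\mathcal A|d/\eps^2$ in the tabular bound of \citet{zhan} loses its factor $d$.

\section{Summary}

We determined how the accuracy required of the transition model in reward-agnostic PbRL depends on the number of deployments. The amplification is $\Theta(D^{1/(k+1)})$ for fixed $k$ and polynomial budgets, and becomes constant at $k=\Theta(\log D)$. One round of human feedback suffices throughout.

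Three points remain open. First, for $1\ll k\ll\log D$ our bounds differ by a factor of order $k$, times at most $(\log N)^{1/(k+1)}$. Second, our results are tight when the reward scale is measured by $\rmax$. If it is measured by $BRH$, the upper bounds still hold, but our instance has $BRH\approx\rmax\sqrt J$ and gives only the exponent $1/(2k+2)$. Third, we make no claim that the designs can be computed efficiently.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the construction of Section~\ref{sec:lower} with the words given by the next lemma, which is proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
For either choice of $m$ in Theorem~\ref{thm:lower}, there are words satisfying \eqref{eq:dim} with $\beta\le80/m$.
\end{lemma}

\paragraph{The instances are admissible.} At step $h\le L$, the model and the true dynamics differ only at $\mathrm{wait}_h$, and there by at most $2p\beta$ in $\ell_1$. Every policy occupies this state with probability $1/L$. At later steps they agree. Since $2p\beta/L\le\eps'$, the model is $\eps'$-accurate.

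Different elements of $T_f$ have different first coordinates, so they lie in different blocks. Hence every one-step reward is in $[0,\rmax/H]$, and Assumption~\ref{ass:lin} holds with $R=\sqrt2$ and $B=\rmax\sqrt{1+J}/(2H)$.

The columns of $\mathsf H$ are orthogonal. So an episode whose decision leads to the state $y$ has return
\[
r_0\,(1+\omega\mathbf 1\{y\in T_f\}),\qquad r_0:=\frac{\rmax L}{2H}>\frac{\rmax}{8}.
\]
A policy enters $T_f$ with a probability $p_\pi\in[0,p]$ that does not depend on $\omega$. The endpoints are attained by $\mathrm{idle}$ and by $f$. Its gap is therefore $r_0(p-p_\pi)$ for $\omega=1$ and $r_0p_\pi$ for $\omega=-1$. For every $f$ and every policy, one of the two signs gives a gap of at least $r_0p/2$.

\paragraph{The sign stays hidden.} Draw $f_1,\dots,f_k$ and $\omega$ independently and uniformly. Call an episode of deployment $j$ \emph{lucky} if its decision is an action $a\in[4N]^k$ with $a_j=f_j$. Consider a modified interaction in which lucky decisions lead to $\bot$, all other transitions follow the true dynamics, and every reported return is $r_0$. We stop the learner if it would exceed its budget.

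If an action $a$ in deployment $j$ is not lucky, its first disagreement with $f$ is at an index at most $j$. Its transition law is then determined by $f_1,\dots,f_j$. By induction, the modified transcript of the first $j$ deployments is a function of $f_1,\dots,f_j$ and of independent randomness.

An episode visits only its waiting state before its decision. So the number of episodes in deployment $j$ and all their decisions are independent of $f_j$. Given these, each episode is lucky with probability at most $1/(4N)$. There are at most $2N$ episodes in total, so with probability at least $1/2$ none is lucky.

An episode that is not lucky does not play $f$ at its decision. It therefore avoids $T_f$, and its true return is $r_0$. Hence the true and modified interactions can be coupled to coincide when no episode is lucky. In the modified interaction, $\omega$ is independent of $f$, the transcript, the decisions and the output taken together, even if $f$ is revealed at the end. Thus, with probability at least $1/4$,
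\[
\Gap(\hpi)\ge\frac{r_0p}{2}\ge\frac{\rmax}{16}\min\Big\{1,\frac{H\eps'}{8\beta}\Big\}.
\]
By averaging, the same holds for some fixed $(f,\omega)$. Lemma~\ref{lem:code} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

We have $d\ge H\ge2$. If $m\le80$, take $q=J=\beta=1$, so that all words are equal. Now assume $m>80$. For \eqref{eq:dim} it suffices to show $J+4Jq^k/H\le d/2$.

For the first choice of $m$, let $q=\lfloor m/20\rfloor\ge m/40$ and $J=\lceil6q\log(4N)\rceil\le7q\log(4N)$. By the Chernoff bound, two uniformly random words agree in more than $2J/q$ positions with probability at most $\exp(-J/(3q))\le(4N)^{-2}$. A union bound gives words with $\beta=2/q\le80/m$. Since $m\le\sqrt{D/\log(4N)}$ and $H\log(4N)\le d$,
\[
J\le\tfrac7{20}\sqrt{Hd\log(4N)}\le0.35\,d,\qquad
\frac{4Jq^k}{H}\le\frac{28\,q^{k+1}\log(4N)}{H}\le\frac{28\,d}{400}=0.07\,d .
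\]

For the second choice, put $m'=D^{1/(k+1)}>80$. Let $J=q$ be the power of two in $(m'/8,m'/4]$, so $q\ge\sqrt{m'}$. The number of polynomials over $\mathbb F_q$ of degree less than $4\alpha k$ is $q^{4\alpha k}\ge(m')^{\alpha(k+1)}\ge4N$. Take the evaluation tables of $4N$ of them. This gives $\beta=4\alpha k/q\le32/m$. Finally, $J\le\sqrt D/4\le d/4$ and $4q^{k+1}/H\le d/4$. \qed

\section{Proofs in Section~\ref{sec:upper}}\label{app:upper}

We use Lemmas~\ref{lem:transfer}--\ref{lem:uniform} of Appendix~\ref{app:aux}. Each application fails with probability at most $\exp(-\iota)=\delta/(3N)$. No proof below uses more than $3N$ such events, so we assume that they all hold. Put
\[
v=\hth-\theta^*,\qquad \zeta=\kappa D\sqrt{\iota/n},\qquad g_j=D/m^j,\qquad a_j=(2j+1)\gamma .
\]
By the definition of $\Theta$, we have $|\ip vx|\le2\rmax$ on $\X$. Our choice of coordinates then gives $\|v\|\le2\rmax\sqrt D$. We record three facts that are used in all the upper bounds.

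First, let $e=(\hpi,\pi^*)$ for an optimal policy $\pi^*$. Then $\Gap(\hpi)=\E_e\ip{\theta^*}x$ and $\hE_e\ip{\hth}x\le0$. The coupling in Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:gap}
\Gap(\hpi)\le\sup_e|\hE_e\ip vx|+2\rmax\eta .
\end{equation}
Second, $Q_\Sigma(x)\preceq xx^\top$ and $W_j\le W_1=D/\gamma$. So Lemma~\ref{lem:mle} gives, with sums over all collected outcomes,
\begin{equation}\label{eq:stat}
\frac1n\sum_x\ip vx^2\lesssim\frac{\zeta^2}{D},\qquad
\gamma\|v\|_{S_j}^2\le\frac Dn\Big(\|v\|^2+\sum_x\ip vx^2\Big)\lesssim\zeta^2 .
\end{equation}
Third, every value of $m$ that we use lies in $[1,2\sqrt D]$. Since $\rmax\le\kappa$,
\begin{equation}\label{eq:gamma}
\rmax\gamma\lesssim m\rmax\eta+\zeta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

The main step is the following invariant, proved in Appendix~\ref{app:inv}. It holds for any $m\ge1$ and any number of passes through the loop.

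\begin{lemma}\label{lem:inv}
After $j\ge0$ passes there is a matrix $\Delta_j\succeq0$ such that
\[
\Sigma_j\preceq S_j+\Delta_j,\qquad \Tr(\Sigma_j^{-1}\Delta_j)\le g_j,\qquad \sup_e\hE_e\ell_{\Sigma_j}(x)\le a_j .
\]
\end{lemma}

The next inequality lets each design pay for the shortfall $\Delta_j$ instead of the full dimension.

\begin{lemma}\label{lem:trace}
Let $S,\Sigma\succ0$ and $C,\Delta\succeq0$, with $\Sigma\preceq S+\Delta$. Then $\Sigma'=S+C$ satisfies
\[
\Tr(\Sigma'^{-1}C)\le\Tr(\Sigma^{-1}\Delta)+\Tr((\Sigma'+\Delta)^{-1}C).
\]
\end{lemma}
\begin{proof}
The matrix $E=\Sigma'^{-1}-(\Sigma'+\Delta)^{-1}$ is positive semidefinite, and $C\preceq\Sigma'$. Hence
$\Tr(EC)\le\Tr(E\Sigma')=\Tr((\Sigma'+\Delta)^{-1}\Delta)$.
This is at most $\Tr(\Sigma^{-1}\Delta)$ because $\Sigma'+\Delta\succeq\Sigma$.
\end{proof}

Write $u=u_{\Sigma_{k-1}}$. Since $x-x/(1+u(x))=\ell_{\Sigma_{k-1}}(x)\,x$, Lemma~\ref{lem:inv} and Jensen's inequality give, for every $e$,
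\begin{equation}\label{eq:b}
|\hE_e\ip vx-\ip v{b_e}|\le2\rmax a_{k-1},\qquad
\|b_e\|^2_{\Sigma_{k-1}^{-1}}\le\hE_e\frac{u(x)}{(1+u(x))^2}\le a_{k-1}.
\end{equation}
Apply Lemmas~\ref{lem:design} and~\ref{lem:trace} to the last design. Using $\Sigma_k+\Delta_{k-1}\succeq\Sigma_{k-1}$ and $g_{k-1}/W_k=\gamma$, we obtain
\begin{equation}\label{eq:lastdesign}
\sup_e\|b_e\|^2_{\Sigma_k^{-1}}\le\frac{g_{k-1}}{W_k}+\sum_e\mu_k(e)\|b_e\|^2_{\Sigma_{k-1}^{-1}}+\gamma\le a_k\le3k\gamma .
\end{equation}

It remains to bound $\|v\|_{\Sigma_k}$. The coupling gives
\begin{equation}\label{eq:couple}
|\ip v{b_e}|\le\hE_e|\ip vx|\le\E_e|\ip vx|+2\rmax\eta .
\end{equation}
Lemma~\ref{lem:uniform} for the last deployment, together with \eqref{eq:stat}, gives $\E_{\mu_k}\ip vx^2\lesssim\zeta^2/D$. Since $\gamma W_k=m^2\le D$,
\[
\gamma\|v\|^2_{\Sigma_k}=\gamma\|v\|^2_{S_{k-1}}+m^2\sum_e\mu_k(e)\ip v{b_e}^2\lesssim\zeta^2+(m\rmax\eta)^2 .
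\]
By \eqref{eq:lastdesign} and the Cauchy--Schwarz inequality, $\sup_e|\ip v{b_e}|\lesssim\sqrt k\,(\zeta+m\rmax\eta)$. Combining this with \eqref{eq:gap}, \eqref{eq:gamma} and \eqref{eq:b} yields $\Gap(\hpi)\lesssim k(m\rmax\eta+\zeta)$. Substituting $n=N/k$ proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

The set $\mathcal K=\{\Sigma:S\preceq\Sigma\preceq S+WI\}$ is compact and convex. On it, each $C_e$ is continuous and $0\preceq C_e\preceq I$. The functions $\psi_e(\Sigma)=\Tr(\Sigma^{-1}C_e(\Sigma))$ satisfy $|\psi_e(\Sigma)-\psi_e(\Sigma')|\le\|\Sigma^{-1}-\Sigma'^{-1}\|_{\mathrm{op}}$. Hence $\psi=\sup_e\psi_e$ is continuous.

The open sets $\{\psi_e>\psi-\gamma\}$ cover $\mathcal K$. Let $\mathcal E$ index a finite subcover, and define a distribution on $\mathcal E$ by
\[
\mu_\Sigma(e)\propto\max\{0,\psi_e(\Sigma)-\psi(\Sigma)+\gamma\}.
\]
The map $\Sigma\mapsto S+W\sum_e\mu_\Sigma(e)C_e(\Sigma)$ sends $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point,
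$\Tr(\Sigma^{-1}(\Sigma-S))/W=\sum_e\mu_\Sigma(e)\psi_e(\Sigma)\ge\psi(\Sigma)-\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

For $j=0$, take $\Delta_0=\Sigma_0$ and note that $\ell_{\Sigma_0}(x)\le\gamma\|x\|^2\le\gamma$. Now assume the claim for $j-1$.

The matrix $\bar\Sigma=\Sigma_j+\Delta_{j-1}$ dominates both $\Sigma_j$ and $\Sigma_{j-1}$. Therefore
\[
\Tr(\bar\Sigma^{-1}Q_{\Sigma_j}(x))=\frac{u_{\bar\Sigma}(x)}{1+u_{\Sigma_j}(x)}\le\ell_{\bar\Sigma}(x)\le\ell_{\Sigma_{j-1}}(x).
\]
Apply Lemma~\ref{lem:trace} with $C=\Sigma_j-S_{j-1}=W_j\hE_{\mu_j}Q_{\Sigma_j}(x)$. It gives $\Tr(\Sigma_j^{-1}C)\le g_{j-1}+W_ja_{j-1}$. By Lemma~\ref{lem:design},
\[
\sup_e\hE_e\ell_{\Sigma_j}(x)\le g_{j-1}/W_j+a_{j-1}+\gamma=a_j .
\]

Next apply Lemma~\ref{lem:transfer} to $Y(x)=\Sigma_j^{-1/2}Q_{\Sigma_j}(x)\Sigma_j^{-1/2}$, whose trace is at most one. It gives $\Gamma\succeq0$ with $\Tr\,\Gamma\le\bar\eta$ and
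\[
C\preceq S_j-S_{j-1}+W_j\Sigma_j^{1/2}\Gamma\Sigma_j^{1/2}.
\]
Let $\Delta_j$ be the last term. Then $\Sigma_j\preceq S_j+\Delta_j$ and $\Tr(\Sigma_j^{-1}\Delta_j)\le W_j\bar\eta=g_j$. \qed

\subsection{Proof of Proposition~\ref{prop:budget}}

Run the $k-1$ passes of the loop with $m=(D/t)^{1/(k+1)}$, so that $g_{k-1}=tm^2$. Define $b_e$ as before, so that \eqref{eq:b} holds. Pass to coordinates in which $\Sigma_{k-1}=I$, transforming $v$ dually. Let $U$ be the orthogonal projection onto the eigenvectors of $S_{k-1}$ with eigenvalue below $1/2$, and let $r$ be its rank. Lemma~\ref{lem:inv} gives $r/2\le\Tr(U(I-S_{k-1}))\le tm^2$. By \eqref{eq:stat} and \eqref{eq:b},
\begin{equation}\label{eq:off}
|\ip v{(I-U)b_e}|\le\|v\|_{S_{k-1}}\sqrt{2a_{k-1}}\lesssim\sqrt k\,\zeta .
\end{equation}

The tensors $(Ub_e)^{\otimes t}$ span a space of dimension $D_t\le\binom{r+t-1}{t}\le\min\{D^t,(9m^2)^t\}$. If $D_t=0$, no last deployment is needed. Otherwise we use the theorem of \citet{kiefer}. It states that a compact set spanning $\R^{D_t}$ carries a distribution on at most $D_t(D_t+1)/2$ points whose second moment matrix $V$ satisfies $\|y\|^2_{V^{-1}}\le D_t$ on the whole set.

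Apply it to the closure of the set of tensors, and move the support points slightly into that set. We obtain a set $\mathcal E$ of at most $D^{2t}$ experiments such that, for every vector $v$,
\[
\sup_e|\ip v{Ub_e}|^t\le2\sqrt{D_t}\,\max_{e\in\mathcal E}|\ip v{Ub_e}|^t,
\quad\text{and hence}\quad
\sup_e|\ip v{Ub_e}|\le6m\max_{e\in\mathcal E}|\ip v{Ub_e}| .
\]

In the last deployment, run every $e\in\mathcal E$ exactly $n$ times. Then run Lines \ref{line:label}--\ref{line:out}. For each $e\in\mathcal E$, Lemma~\ref{lem:uniform} with \eqref{eq:stat}, \eqref{eq:couple} and \eqref{eq:off} gives $|\ip v{Ub_e}|\lesssim\rmax\eta+\sqrt k\,\zeta$. So $\sup_e|\ip v{b_e}|\lesssim m(\rmax\eta+\sqrt k\,\zeta)$. Now \eqref{eq:gap}, \eqref{eq:gamma} and \eqref{eq:b} yield $\Gap(\hpi)\lesssim km(\rmax\eta+\zeta)$. The claim follows from $m\le\sqrt D$. \qed

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

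We keep the conventions of Appendix~\ref{app:upper}. The following lemma is proved in Appendix~\ref{app:potential}.

\begin{lemma}\label{lem:potential}
If $\QC_j\ne\emptyset$, then $F_j$ attains its minimum, and $\min F_j\ge-\xi\log\det A_j$. At a minimizer, $\Tr\,K=9/8$, we have $u_G(x)\ge8/9$ on $T_j$, and some finitely supported $\nu$ satisfies \eqref{eq:nu}.
\end{lemma}

\paragraph{Each deployment lowers the potential by $1/2$.} Let
\[
\widehat C=\frac1{\rho n}\sum_{i=1}^nw_i(x_i)z(x_i)z(x_i)^\top,\qquad K'=G^{1/2}A_{j+1}^{-1}G^{1/2}.
\]
Apply Lemma~\ref{lem:transfer} to $Y=wzz^\top$ and use \eqref{eq:nu}. This gives $K\preceq\widehat C+\Gamma$ for some $\Gamma\succeq0$ with $\Tr\,\Gamma\le\bar\eta/\rho+2\xi D=3/8$.

Let $U$ project onto the eigenvectors of $\widehat C$ with eigenvalue above $\xi$. Since $u_G\ge8/9$ on $T_j$,
\[
K'^{-1}\succeq K^{-1}+64D^2\widehat C\succeq K^{-1}+8D\,U .
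\]
Hence $K'\preceq K$, and $8D\,\Tr(UK')\le\Tr(K'^{-1}K')=D$. It follows that
\[
\Tr\,K'\le\Tr(UK')+\Tr((I-U)K)\le\frac18+\xi D+\frac38=\frac58=\Tr\,K-\frac12 .
\]
Also $A_{j+1}\succeq A_j$, so $\QC_{j+1}\subseteq\QC_j$. If $\QC_{j+1}$ is nonempty, evaluating $F_{j+1}$ at $G$ shows that $\min F_{j+1}\le\min F_j-1/2$.

\paragraph{Step 2 stops after $O(\log D)$ deployments.} Evaluating at $G=D^{-4}I$ gives $\min F_0\le\frac92\log D+1$. By the coupling and Hoeffding's inequality, each deployment satisfies $\frac1n\sum_iw_i(x_i)\le\rho+\bar\eta\le2\rho$, except with probability $\exp(-\iota)$. Hence $A_j\preceq(1+144jD^2)I$. As long as $\QC_j\ne\emptyset$, Lemma~\ref{lem:potential} gives
\[
-\tfrac18\log(1+144jD^2)\le\min F_j\le\tfrac92\log D+1-\tfrac j2 .
\]
This forces $j\lesssim\log D$.

Let $A$ and $T$ be the final matrix and set. Under the model, every experiment gives $T$ probability less than $\rho$. Otherwise a multiple of $\mathbf 1_T$ would be an admissible $w$, and Step~2 would not have stopped. By \eqref{eq:stat},
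\begin{equation}\label{eq:A}
\|v\|_A^2\le D^{-3}\|v\|^2+\frac{72D^2}{\rho n}\sum_x\ip vx^2\lesssim\frac{\rmax^2}{D^2}+\frac{D\zeta^2}{\bar\eta}.
\end{equation}

\paragraph{Combining the two steps.} Write $\Sigma=\Sigma_{k_0}$ and $a=a_{k_0}\lesssim k\bar\eta$. Since $g_{k_0}\le1/2$, Lemma~\ref{lem:inv} gives $\Delta_{k_0}\preceq\Sigma/2$, and hence $\Sigma\preceq2S_{k_0}$. By \eqref{eq:stat}, $a\|v\|_\Sigma^2\lesssim k\zeta^2$.

For a fixed experiment, split the outcomes into three classes.
\begin{itemize}
\item If $u_\Sigma(x)\le1$, then $|\ip vx|\le\sqrt{2\ell_\Sigma(x)}\,\|v\|_\Sigma$.
\item If $u_\Sigma(x)>1$ and $x\notin T$, then $|\ip vx|\le\|v\|_A$. This class has model probability at most $2a$, since $\ell_\Sigma>1/2$ on it.
\item The remaining outcomes lie in $T$, and satisfy $|\ip vx|\le2\rmax$.
\end{itemize}
Using \eqref{eq:A} and $k\lesssim D$, we conclude that
\[
\hE_e|\ip vx|\le\sqrt{2a}\,\|v\|_\Sigma+2a\|v\|_A+2\rmax\rho
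\lesssim\sqrt k\,\zeta+\rmax\bar\eta+k\zeta\sqrt{D\bar\eta}.
\]
The last term is at most $\rmax\bar\eta+k^2D\zeta^2/\rmax$. Also $\rmax\bar\eta\lesssim\rmax\eta+\zeta$. The theorem now follows from \eqref{eq:gap} and $n=N/k$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

On $T_j$ we have $D^{-3}<\|x\|^2\le1$, so $F_j$ is finite and continuous. For any $G\succ0$, let $K=G^{1/2}A_j^{-1}G^{1/2}$ and $t=\Tr\,K$. Every $x\in T_j$ satisfies
\begin{equation}\label{eq:uG}
1<u_{A_j}(x)\le t\,u_G(x).
\end{equation}
Therefore
\[
F_j(G)\ge t-\log t-\xi\log\det K-\xi\log\det A_j\ge t-\tfrac98\log t-\xi\log\det A_j .
\]
The second bound shows that $t$ is bounded on each sublevel set of $F_j$. The first then shows that $\det K$ is bounded away from zero there. So the minimum is attained. Since $t\ge\frac98\log t$, it is at least $-\xi\log\det A_j$.

Let $G$ be a minimizer, and put $Z_{e,w}=\rho^{-1}\hE_e[wzz^\top]$, which has trace one. For a symmetric matrix $E$ and small $s>0$, let $G_s=G^{1/2}(I+sE)^{-1}G^{1/2}$. Then $u_{G_s}(x)=u_G(x)(1+s\,z^\top Ez)$. Using $\log(1+y)\le y$,
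\[
0\le F_j(G_s)-F_j(G)\le s\Big(\sup_{(e,w)\in\QC_j}\Tr(EZ_{e,w})-\Tr(E(K-\xi I))\Big)+O(s^2).
\]
This holds for every $E$. By the separating hyperplane theorem, $K-\xi I$ lies in the closed convex hull of the matrices $Z_{e,w}$. Taking traces gives $\Tr\,K=9/8$, and \eqref{eq:uG} then gives $u_G\ge8/9$ on $T_j$. Any finite convex combination within operator norm $\xi$ of $K-\xi I$ satisfies \eqref{eq:nu}. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[From the model to the data]\label{lem:transfer}
The model outcome and the true outcome of any experiment can be coupled so that they differ with probability at most $\eta$.

Moreover, let $(e_i,Y_i)_{i\le n}$ be independent copies of a finitely supported random pair $(e,Y)$, where $Y$ maps $\X$ to positive semidefinite $D\times D$ matrices of trace at most one. Let $x_i$ be the true outcome of $e_i$. With probability at least $1-\exp(-\iota)$, there is $\Gamma\succeq0$ such that
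\[
\E_{(e,Y)}\hE_eY(x)\preceq\frac1n\sum_{i=1}^nY_i(x_i)+\Gamma,\qquad\Tr\,\Gamma\le\bar\eta .
\]
\end{lemma}
\begin{proof}
Couple the two runs of a policy maximally at each step, for as long as they agree. By Definition~\ref{def:model}, each of the $H$ states is the first disagreement with probability at most $\eps'/2$. An experiment has two policies, which gives $\eta=H\eps'$.

Let $(\hat x,x)$ be the coupled outcomes. Then $\E Y(\hat x)\preceq\E Y(x)+\E[Y(\hat x)\mathbf 1\{\hat x\ne x\}]$, and the last matrix has trace at most $\eta$. The Frobenius norm of $\E Y(x)-\frac1n\sum_iY_i(x_i)$ has mean at most $n^{-1/2}$ and bounded differences $2/n$. By McDiarmid's inequality, it is at most $(1+\sqrt{2\iota})/\sqrt n\le3\sqrt{\iota/n}$ with the stated probability. The positive part of this difference then has trace at most $3\sqrt{D\iota/n}$. Let $\Gamma$ be the sum of the two error matrices.
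\end{proof}

The next lemma is a form of Lemma~3.1 of \citet{zhu}.

\begin{lemma}[Maximum likelihood]\label{lem:mle}
If all outcomes $x_i$ are collected before any label, then $\sum_i\ip{\hth-\theta^*}{x_i}^2\lesssim\kappa^2(D+\iota)$ with probability at least $1-\exp(-\iota)$.
\end{lemma}
\begin{proof}
Condition on the outcomes. Put $y_i=\ip{\hth-\theta^*}{x_i}$ and $\chi_i=o_i-\sigma(\ip{\theta^*}{x_i})$. Optimality of $\hth$ and Taylor's theorem on the convex set $\Theta$ give $0\le\ip\chi y-\|y\|^2/(2\kappa)$. The vector $y$ lies in a fixed subspace of dimension at most $D$. So $\|y\|$ is at most $2\kappa$ times the norm of the projection of $\chi$ onto that subspace. The unit sphere of the subspace has a $1/2$-net of size at most $5^D$. Hoeffding's inequality over this net bounds the squared norm of the projection by $2(D\log5+\iota)$.
\end{proof}

\begin{lemma}[Second moments]\label{lem:uniform}
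Let $x_1,\dots,x_n$ be i.i.d.\ in $\X$, with $n\le N$. With probability at least $1-\exp(-\iota)$, every $v$ with $\sup_{x\in\X}|\ip vx|\le2\rmax$ satisfies
\[
\E\ip vx^2\lesssim\frac1n\sum_{i=1}^n\ip v{x_i}^2+\frac{\rmax^2D\iota}{n}.
\]
\end{lemma}
\begin{proof}
The functions $\varphi=\ip v\cdot/(2\rmax)$ on $\X$ form the unit ball of a space of dimension at most $D$ under the supremum norm. This ball has an $n^{-1/2}$-net $\mathcal N$ of size at most $(1+2\sqrt n)^D$. For a fixed $\varphi$, the multiplicative Chernoff bound shows that $\frac1n\sum_i\varphi(x_i)^2<\frac12\E\varphi^2$ has probability at most $\exp(-n\E\varphi^2/8)$. So, with the stated probability, all $\varphi\in\mathcal N$ satisfy
\[
\E\varphi^2\le\frac2n\sum_i\varphi(x_i)^2+\frac{8(\iota+\log|\mathcal N|)}{n}.
\]
Passing from the net to the whole ball changes the constants and adds $O(1/n)$.
\end{proof}

\end{document}
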